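# The canonical shrinkage form of Bayes estimators in a random basis, with applications to time series

Claude

*Autonomous unpublished manuscript*

Let $Y\sim N(\mu,I_n)$. Greenshtein, Mantzura and Ritov observed that many estimators of $\mu_i$ are approximately a weighted average of $Y_i$ and a predictor computed without $Y_i$. We show that, in a uniformly random orthonormal basis, Bayes estimators have this form under no structural condition on the prior. If $E\|\mu\|^2\le\rho^2$ with $\rho\ge1$, the posterior mean obeys the Kalman updating formula, based on the leave-one-out conditional mean and variance, up to an expected total squared error $O(\sqrt n\log^3(n\rho))$. The power $\sqrt n$ cannot be improved.

On balls of radius $O(\sqrt n)$ we prove more. The posterior mean is a James–Stein estimator centered at the leave-one-out predictor, up to a squared error $O(\sqrt n\log^4n)$. Every estimator is matched in risk, uniformly on the ball and to the same order, by a randomized James–Stein estimator of this kind. In the sequential problem the total error of the Kalman formula is only $O(\log^2n)$.

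For a stationary ergodic signal with finite variance, the Fourier basis can replace the random basis in the retrospective problem, with error $o(n)$. We also deduce that in normal linear regression with a centered Gaussian design and bounded response second moment, the Bayes predictive distribution is asymptotically normal, uniformly over all priors and all numbers of covariates.

*Keywords:* complete class; conditional central limit theorem; empirical Bayes; James–Stein estimator; Kalman filter

## 1. Introduction

A vector $\mu\in\mathbb R^n$, $n\ge2$, is to be estimated under squared error loss from $Y=\mu+\varepsilon$, where $\varepsilon\sim N(0,I_n)$ is independent of $\mu$. Given an orthonormal basis $U=(u_1,\dots,u_n)$, write $Y_i=\langle u_i,Y\rangle$, and likewise for other vectors. The coordinates other than the $i$th are denoted by $Y_{-i}$.

Greenshtein, Mantzura and Ritov [8] call an estimator *canonical* if its coordinates can be written as
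$$\alpha\tilde\mu_i+(1-\alpha)Y_i+\xi_i,\qquad E\|\xi\|^2=o(n),$$
where the predictor $\tilde\mu_i$ is a function of $Y_{-i}$. They show by examples that the class is broad, and they improve its members by an empirical Bayes correction of the residuals $Y_i-\tilde\mu_i$. Two questions underlie their program. Which estimators are canonical? And how much is lost by using only a predictor followed by a one-dimensional correction?

In a given basis the optimal estimator may be far from canonical. If the $\mu_i$ are i.i.d. and not normal, the Bayes rule is a nonlinear function of $Y_i$ alone. We show that such a failure requires the basis to be specially aligned with the prior.

*The canonical form of a Bayes estimator.* For a prior with a finite second moment, put
$$\hat\mu=E(\mu\mid Y),\qquad \tilde\mu_i=E(\mu_i\mid Y_{-i}),\qquad \alpha_i=\frac1{1+\operatorname{Var}(\mu_i\mid Y_{-i})},$$
and define $\xi_i$ by
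$$\hat\mu_i=\alpha_i\tilde\mu_i+(1-\alpha_i)Y_i+\xi_i. \tag{1}$$
Our main result, Theorem 4, states that if the basis is uniformly random and $E\|\mu\|^2\le\rho^2$, $\rho\ge1$, then
$$E\|\xi\|^2\le C\sqrt n\,\log^3(n\rho), \tag{2}$$
with an absolute constant $C$. The prior may be discrete, multimodal and arbitrarily dependent. Theorem 9 gives a prior for which the left side is at least $c\sqrt n$. The weights in (1) depend on the data, whereas the weight in Assumption 3 of [8] depends only on $\mu$.

No correction of $\tilde\mu$ can beat the Bayes estimator. So when the basis is random and the predictor is optimal, a nonlinear correction gains at most (2) over the linear one. For polynomially bounded $\rho$, a gain of order $n$, such as those found in [8], must come from a suboptimal predictor or a special basis.

### 1.1. Examples

#### 1.1.1. *Kalman filter*

For a Gaussian prior, (1) holds with $\xi=0$ in every basis, and it is the Kalman update. Using the same update for other priors is a familiar approximation; see Masreliez [12] and Opper and Winther [13]. Inequality (2) justifies it in a random basis. If these coordinates are observed one at a time and $\|\mu\|=O(\sqrt n)$, the error summed over all $n$ steps is $O(\log^2n)$ (Theorem 10). For a stationary ergodic signal with finite variance, the optimal nonlinear smoother is asymptotically canonical in the frequency domain (Theorem 11).

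#### 1.1.2. *Stein estimator*

The positive-part James–Stein estimator centered at a leave-one-out predictor $m=(m_i(Y_{-i}))$ is
$$\mathrm{JS}(m)=m+\Big(1-\frac n{\|Y-m\|^2}\Big)_+(Y-m). \tag{3}$$
On a ball of radius $O(\sqrt n)$, and in a random basis, every Bayes estimator is asymptotically of this form (Theorem 5). With randomization allowed, these estimators form an asymptotically complete class on the ball (Theorem 6).

#### 1.1.3. *Regression*

In linear regression with a centered Gaussian design, the observations are already coordinates in a random basis. If the response has a bounded second moment, the predictive distribution is therefore asymptotically normal, whatever the prior and the number of covariates (Corollary 8). The posterior distribution of the coefficients need not be consistent or approximately normal.

#### 1.1.4. *Self-supervised denoising*

A predictor of $Y_i$ from $Y_{-i}$ can be trained without ever observing $\mu$ (Batson and Royer [2]). Laine et al. [10] then bring $Y_i$ back by a Gaussian update like (1). By (2), this two-stage scheme loses almost nothing in a random basis. Corollary 7 covers imperfect predictors: the excess estimation risk is at most the excess prediction error, plus a remainder.

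### 1.2. The main ideas

The mean of $\xi_i^2$ is a Fisher information distance between the law of $Y_i$ given $Y_{-i}$ and a normal law. We must therefore show that the density of $Y$, restricted to a random line through $Y$, is nearly Gaussian. A Taylor expansion cannot do this, because the line may pass through distant modes. We work instead with random sections of dimension $k\ge2$, in three steps.

First, observing $k$ more coordinates changes the estimate of the remaining ones by about $k\sqrt n$ at most, in squared norm (Lemma 3). The reason is that the score for the noise variance has size $\sqrt n$. Hence, at two points of the same section, the gradients of the log density nearly agree in the directions orthogonal to the section.

Second, since the section is random, they also nearly agree in the directions inside the section that are orthogonal to the segment joining the two points (Lemma 2).

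Third, a density whose score increments are parallel to the increments of the argument is an isotropic Gaussian (Lemma 1). The computation for this step is taken from the work of Desvillettes and Villani [5] on the Landau equation. Their constant degenerates for elongated distributions, and we add a term that removes this dependence.

*More on conditional normality.* Sudakov [18] and Diaconis and Freedman [6] showed that most *projections* of a high-dimensional law are nearly normal, provided that norms and inner products concentrate. Reeves [16] gave quantitative conditional versions. For posterior distributions, such concentration is usually obtained by averaging, for example over the strength of an added observation (Barbier [1]). The closest result we know is that of Reeves and Pfister [17]. For Gaussian designs and i.i.d. coefficients, they prove approximate normality of the next observation on average over the sample size. A related decomposition into a divergence-free part and a linear part underlies orthogonal message passing (Ma and Ping [11]).

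Theorem 4 concerns *sections*, so it conditions on all the other coordinates. It assumes no concentration or independence, and it holds at each sample size without perturbing the model. In particular it holds at phase transitions, which averaging arguments avoid and which turn out to determine the rate.

### 1.3. Essentials of normal mixtures

Let $p$ be the density of $Y$ and let $s=\nabla\log p(Y)$. Tweedie's formula (see Brown [4]) reads
$$s=\hat\mu-Y=-E(\varepsilon\mid Y).$$
The Bayes risk of any estimator $\delta$ exceeds that of $\hat\mu$ by $E\|\delta-\hat\mu\|^2$.

For a block $B$ of $k$ indices, write $V=Y_B$ and $x=Y_{-B}$. Let $q(v\mid x)$ be the conditional density of $V$. It is a mixture of $N(m,I_k)$ densities, so $q\le1$. Its score is $s_B$, its mean is $\tilde\mu_B=E(\mu_B\mid x)$, and the trace $\Lambda$ of its covariance is at least $k$. Put $\alpha_B=k/\Lambda$ and
$$\xi_B=\hat\mu_B-\alpha_B\tilde\mu_B-(1-\alpha_B)Y_B=s_B+\alpha_B(V-\tilde\mu_B).$$
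The symbols $\tilde\mu_i,\alpha_i,\xi_i$ always refer to the block $\{i\}$.

Integration by parts gives $E(s_B\mid x)=0$ and $E(s_BV^T\mid x)=-I_k$. If $J$ is the Fisher information matrix of $q$, it follows that
$$E(\|\xi_B\|^2\mid x)=\mathcal D(q):=\operatorname{tr}J-k^2/\Lambda. \tag{4}$$
This is the Fisher information of $q$ relative to $N(\tilde\mu_B,\alpha_B^{-1}I_k)$.

The same identities give the *projection property*: $-\alpha_B(V-\tilde\mu_B)$ is the $L_2$ projection of $s_B$ on the functions $c(x)+b(x)V$ with scalar $b$. Thus $E\|\xi_B\|^2$ is the smallest excess risk of a rule of this form. In particular,
$$E\|\xi_B\|^2\le k,\qquad E\xi_i^2\le E\|\xi_B\|^2\quad(i\in B). \tag{5}$$

The influence of the block on the other coordinates is
$$\eta=\nabla_x\log q(V\mid x)=E(\mu_{-B}\mid Y)-E(\mu_{-B}\mid x).$$
Let $V^*$ be a conditionally independent copy of $V$ given $x$. We use two measures of influence,
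$$S_k=E\|\eta\|^2,\qquad T_k=E\,\frac{\|V-V^*\|^2}{\Lambda}\,\|\eta\|^2 .$$
Averaging over $V^*$ shows that $S_k\le T_k$.

### 1.4. The rest of the paper

Section 2 lists the assumptions. Section 3 treats retrospective estimation, Section 4 sequential estimation, and Section 5 stationary time series. Two proofs are deferred to the Appendix. We do not determine the optimal logarithmic factors, and we make no claim that the optimal predictor is easy to compute.

## 2. Assumptions

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

**Assumption 1.** The basis $U$ is Haar distributed, independent of $(\mu,\varepsilon)$, and known to the statistician.

This is assumed everywhere except in Section 5. Conditional expectations are also conditional on $U$, and unconditional ones average over $U$. By Markov's inequality, our bounds for a given prior hold for most individual bases. The exceptional bases depend on the prior.

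**Assumption 2.** $E\|\mu\|^2\le\rho^2$, where $\rho\ge1$.

Only $\log\rho$ enters the bounds that use this assumption. They are therefore informative for random walks and other integrated processes. Some results need a stronger condition.

**Assumption 3.** $\|\mu\|\le R\sqrt n$ almost surely, where $R\ge1$.

Lemmas 2 and 3 are stated under the working condition
$$\|\mu\|\le\rho\ \text{ a.s.},\qquad \rho\ge1,\qquad r\ge n\rho,\qquad L=\log r,\qquad kL\le c_0n, \tag{6}$$
where $c_0$ is a small absolute constant. This forces $n$ to be large, and it implies $\|\eta\|\le2\rho$.

Under Assumption 3 we take $\rho=R\sqrt n$ and $r=n\rho$. Each $Y_i$ is then sub-Gaussian with scale $CR$, that is, $(E|Y_i|^m)^{1/m}\le CR\sqrt m$ for $m\ge1$. If $W$ is sub-Gaussian with this scale and $0\le X\le4r^2$, truncating $W^2$ at a large multiple of $R^2L$ gives
$$E(W^2X)\le CR^2L\,EX+C/r. \tag{7}$$

## 3. Retrospective estimation

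We begin with an inequality for a single density $q$ on $\mathbb R^k$. Let $V,V^*$ be independent with density $q$, and let $s,s^*$ be their scores. Write $\Pi_\theta$ for the projection orthogonal to $\theta$. With $\theta$ uniform on the unit sphere and independent of $V$, define
$$\mathcal A(q)=\frac1{2\Lambda}E\,\|V-V^*\|^2\,\|\Pi_{V-V^*}(s-s^*)\|^2,\qquad \mathcal B(q)=E\|\Pi_\theta(s-\bar s)\|^2 .$$
Here a bar denotes conditional expectation given $\theta$ and $\Pi_\theta V$.

**Lemma 1.** *If $k\ge2$ and $q$ is a mixture of $N(m,I_k)$ densities over a bounded set of means, then $\mathcal D(q)\le C(\mathcal A(q)+\mathcal B(q))$.*

**Proof.** Center $V$ and diagonalize its covariance, with eigenvalues $\lambda_1\ge\dots\ge\lambda_k$. Recall that $\|a\|\,\|\Pi_ab\|=\|a\wedge b\|$, where
$$\langle a\wedge b,a'\wedge b'\rangle=\langle a,a'\rangle\langle b,b'\rangle-\langle a,b'\rangle\langle b,a'\rangle .$$
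We have
$$(V-V^*)\wedge(s-s^*)=[V\wedge s+V^*\wedge s^*]-[V\wedge s^*+V^*\wedge s].$$
The second bracket has mean zero given $V$, and also given $V^*$, so the brackets are orthogonal in $L_2$. Since $E(sV^T)=-I_k$, the second has mean square $2\sum_i(\Lambda-\lambda_i)J_{ii}-2k(k-1)$.

Put $d_i=J_{ii}-1/\lambda_i$ and $a=\sum_i1/\lambda_i-k^2/\Lambda$. These are nonnegative by the Cauchy–Schwarz inequality, and
$$\mathcal A\ge\sum_i(1-\lambda_i/\Lambda)d_i+a,\qquad \mathcal D=\sum_id_i+a .$$
If $\lambda_1\le3\Lambda/4$, this gives $\mathcal D\le4\mathcal A$.

Suppose that $\lambda_1>3\Lambda/4$. Then$$\sum_{i>1}\frac1{\lambda_i}\ge\frac{4(k-1)^2}\Lambda\ge\frac43\cdot\frac{k^2-1}\Lambda .$$
As $1/\lambda_1\ge1/\Lambda$, we get $a\ge\frac14\sum_{i>1}1/\lambda_i$, and hence $\sum_{i>1}J_{ii}\le4\mathcal A$.

It remains to bound $J_{11}$. Let $b=\sum_{i>1}\theta_is_i$. The score along a line has conditional mean zero, so $\theta_1\bar s_1=-\bar b$. Also,
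$$(1-\theta_1^2)(s_1-\bar s_1)=\big(\Pi_\theta(s-\bar s)\big)_1+\theta_1(b-\bar b).$$
For each $\theta$ with $1/(4k)\le\theta_1^2\le3/4$, these identities yield
$$J_{11}\le Ck\,E(b^2\mid\theta)+C\,E(\|\Pi_\theta(s-\bar s)\|^2\mid\theta).$$
This set of $\theta$ has probability bounded below uniformly in $k\ge2$, and $Eb^2=k^{-1}\sum_{i>1}J_{ii}$. Averaging over the set gives $J_{11}\le C(\mathcal A+\mathcal B)$. Finally, $\mathcal D\le\operatorname{tr}J$. □

The next lemma is where the randomness of the basis is used.

**Lemma 2.** *Under Assumption 1 and (6), if $|B|=k\ge2$, then*
$$E\|\xi_B\|^2\le C\Big(\frac{kL}n\,T_k+\frac kn\,S_1+\frac1r\Big).$$

**Proof.** We bound the expectations of $\mathcal A$ and $\mathcal B$ for $q=q(\cdot\mid x)$, and apply (4) and Lemma 1.

Let $H$ be the span of $\{u_i:i\in B\}$, let $\theta$ be a uniform unit vector in $H$, and let $F=H\cap\theta^\perp$. Then $\theta$ is uniform on the unit sphere of $\mathbb R^n$. Given $\theta$, the space $F$ is uniform among the $(k-1)$-dimensional subspaces of $\theta^\perp$.

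Let $\eta^\theta$ be the influence vector of the single coordinate $\theta$. It depends only on $(\theta,Y)$, so
$$E\mathcal B=E\|P_F\eta^\theta\|^2=\frac{k-1}{n-1}\,S_1,$$
where $P_F$ denotes projection on $F$.

For $\mathcal A$, let $Y^*$ have coordinates $(x,V^*)$, and now write $Y^*=Y+t\theta$ with $t>0$ and $\|\theta\|=1$. Again let $F=H\cap\theta^\perp$. Let $\nu$ be the law of $(Y,t,\theta,F)$ reweighted by $t^2/(2\Lambda)$, which is a probability measure. With
$$d=\Pi_\theta\big(\nabla\log p(Y)-\nabla\log p(Y^*)\big),$$
we have $E\mathcal A=E_\nu\|P_Fd\|^2$. Tweedie's formula gives $\|d\|\le2\rho$. Moreover, $P_{H^\perp}d$ is the difference of the influence vectors at $Y$ and $Y^*$, so $E_\nu\|P_{H^\perp}d\|^2\le2T_k$.

Let $\nu_0$ be the product of the law of $Y$, Lebesgue measure in $t$, and the uniform law of $(\theta,F)$ described above. In polar coordinates in $H$,
$$\frac{d\nu}{d\nu_0}=c_k\,t^{k+1}\,\frac{q(V^*\mid x)}{2\Lambda}\le Ct^{k+1},$$
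because the surface area $c_k$ of the unit sphere of $\mathbb R^k$ is bounded in $k$.

The vector $d$ does not depend on $F$. Under $\nu_0$, given $(Y,t,\theta)$ with $d\ne0$, the ratio $\|P_Fd\|^2/\|P_{H^\perp}d\|^2$ is therefore distributed as $\chi^2_{k-1}/\chi^2_{n-k}$, with independent terms. For a large absolute constant $C_1$, the event
$$\Omega=\Big\{\|P_Fd\|^2>\frac{C_1kL}n\|P_{H^\perp}d\|^2\Big\}$$
has conditional probability at most
$$P(\chi^2_{k-1}>C_1kL/4)+P(\chi^2_{n-k}<n/4)\le2r^{-6k},$$
by (6). Hence $\nu(\Omega,\ t\le r)\le Cr^{k+2-6k}\le Cr^{-3}$.

Next, $t\le2\rho+\chi$, where $\chi$ is a sum of two variables distributed as $\|\varepsilon_B\|$. Thus
$$\nu(t>r)\le4E(\chi^2;\chi>r/2)\le Ck^5r^{-8}\le Cr^{-3}.$$
On these two exceptional events we use $\|d\|^2\le4r^2$. Altogether, $E\mathcal A\le CkLT_k/n+C/r$. □

**Lemma 3.** *Under (6), in every basis and for every block of size $k\ge1$,*
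$$S_k\le T_k\le CkL^2\sqrt n .$$

The proof is in the Appendix. We can now prove the main result, which contains (2) as the case $k=1$.

**Theorem 4.** *Under Assumptions 1 and 2, every block $B$ of size $k$ satisfies*
$$E\|\xi_B\|^2\le\frac{Ck^2\log^3(n\rho)}{\sqrt n}.$$

**Proof.** By (5), we may assume that $k\ge2$ and $k\log^3(n\rho)\le c\sqrt n$. If the prior is supported on the ball of radius $\rho$, the claim follows from Lemmas 2 and 3 with $r=n\rho$.

In general, put $b=n\rho$. Let $\pi_0$ be the prior conditioned on $\|\mu\|\le b^3$, and let $w=P(\|\mu\|>b^3)\le n^{-6}$. The theorem holds for $\pi_0$, with a larger constant. Estimate $\mu_B$ by the rule $\alpha_B\tilde\mu_B+(1-\alpha_B)Y_B$ computed under $\pi_0$ when $\|x\|\le b$, and by $Y_B$ otherwise. Under $\pi_0$, this modification adds at most $kP(\|x\|>b)\le2k/n$ to the risk.

At a point with $\|\mu\|>b^3$, the risk is at most $k+4\|\mu\|^2P(\|x\|\le b)$. Given $Y$, the ratio $\|x\|^2/\|Y\|^2$ has the beta law with parameters $(n-k)/2$ and $k/2$, whose inverse second moment is bounded. Hence
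$$P(\|x\|\le b)\le P(\|\varepsilon\|>\|\mu\|/2)+Cb^4/\|\mu\|^4\le Cb^4/\|\mu\|^4,$$
and the risk at such a point is at most $Ck$.

The Bayes risk under the original prior is at least $1-w$ times the Bayes risk under $\pi_0$. So the excess risk of our rule is at most $C(k^2\log^3(n\rho)/\sqrt n+k/n)$. The projection property completes the proof. □

For bounded signal strength, the weights $\alpha_i$ can be replaced by the single James–Stein weight.

**Theorem 5.** *Under Assumptions 1 and 3, with $\tilde\mu=(\tilde\mu_1,\dots,\tilde\mu_n)$,*
$$E\|\hat\mu-\mathrm{JS}(\tilde\mu)\|^2\le CR^2\sqrt n\,\log^4(nR).$$

**Proof.** Let $Z=Y-\tilde\mu$ and $\hat\alpha=\min(1,n/\|Z\|^2)$, so that $\mathrm{JS}(\tilde\mu)=Y-\hat\alpha Z$. Since $\hat\alpha^2\|Z\|^2\le n$, the left side is at most $4n$. We may therefore assume (6) with $k=2$.

Let $B=\{i,j\}$. The $i$th coordinate of $-\alpha_B(V-\tilde\mu_B)$ has the form $c(Y_{-i})-\alpha_BZ_i$. By the projection property for $\{i\}$ and Pythagoras' theorem,
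$$E\big[(\alpha_i-\alpha_B)^2\operatorname{Var}(Y_i\mid Y_{-i})\big]\le E\|\xi_B\|^2\le CL^3/\sqrt n .$$
The variance is at least one, and the same holds for $j$. Hence $E(\alpha_i-\bar\alpha)^2\le CL^3/\sqrt n$, where $\bar\alpha=n^{-1}\sum_j\alpha_j$. Each $Z_i$ is sub-Gaussian with scale $CR$, so (2) and (7) give
$$E\|\hat\mu-(Y-\bar\alpha Z)\|^2\le CR^2L^4\sqrt n. \tag{8}$$

Put $N=\langle\varepsilon,Z\rangle-n$ and $g(a)=a^2\|Z\|^2-2an$. The loss of $Y-aZ$ is $\|\varepsilon\|^2+g(a)-2aN$. Treating the cases $\|Z\|^2\ge n$ and $\|Z\|^2<n$ separately, we find that $g(a)-g(\hat\alpha)\ge n(a-\hat\alpha)^2$ for $a\in[0,1]$. So the loss at $\hat\alpha$ exceeds the loss at $\bar\alpha$ by at most $N^2/n$.

We use the second-order Stein formula (Bellec and Zhang [3], Theorem 2.1): for Lipschitz $f:\mathbb R^n\to\mathbb R^n$,
$$E\big(\langle\varepsilon,f(\varepsilon)\rangle-\operatorname{div}f(\varepsilon)\big)^2=E\|f(\varepsilon)\|^2+E\operatorname{tr}\big((\nabla f(\varepsilon))^2\big).$$
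Given $(\mu,U)$, the vector $Z$ is a Lipschitz function of $\varepsilon$ with divergence $n$. Also, $\nabla\tilde\mu_i=E(Y_i\eta\mid Y_{-i})$, where $\eta$ is the influence vector of $\{i\}$. By (7) and Lemma 3,
$$EN^2\le E\|Z\|^2+n+\sum_iE\|\nabla\tilde\mu_i\|^2\le CR^2L^3n^{3/2}.$$
Adding $EN^2/n$ to (8) bounds the excess Bayes risk of $\mathrm{JS}(\tilde\mu)$, as required. □

Because these bounds are uniform in the prior, they have a frequentist counterpart. Let $\mathcal R(\mu,\delta)$ denote risk, averaged over the basis and any other randomization.

**Theorem 6.** *Let Assumption 1 hold, and let $\delta$ be any estimator.*

(i) *For each $\rho\ge1$ there are functions $a_i\in[0,1]$ and $m_i$ of $(U,Y_{-i})$ such that $\delta_i'=a_im_i+(1-a_i)Y_i$ satisfies*
$$\mathcal R(\mu,\delta')\le\mathcal R(\mu,\delta)+C\sqrt n\log^3(n\rho)\qquad\text{for all }\|\mu\|\le\rho .$$

(ii) *For each $R\ge1$ there is a leave-one-out predictor $m$, drawn from a finite list independently of the data, such that*
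$$\mathcal R(\mu,\mathrm{JS}(m))\le\mathcal R(\mu,\delta)+CR^2\sqrt n\log^4(nR)\qquad\text{for all }\|\mu\|\le R\sqrt n .$$

**Proof.** Let $\Theta$ be the ball in question. Projecting $\delta$ on $\Theta$ reduces its risk there and makes the risk continuous. Let $\mathcal C$ be the set of risk functions of the rules of the stated form whose predictors have coordinates bounded by the radius of $\Theta$. These functions are continuous on $\Theta$. Let $b$ be the bound in (2) or in Theorem 5, respectively.

Suppose that the convex hull of $\mathcal C$ misses the open convex set
$$\{f\in C(\Theta):f<\mathcal R(\cdot,\delta)+b+1\}.$$
The Hahn–Banach and Riesz theorems then give a prior on $\Theta$ under which every member of $\mathcal C$ has average risk at least $b+1$ above that of $\delta$. This contradicts (2) or Theorem 5.

So a finite mixture of such rules has the required risk, which proves (ii). In case (i), the average of the rules in the mixture has the same form, and by convexity its risk is no larger. □

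The next statement allows an arbitrary predictor and needs only Assumption 2.

**Corollary 7.** *Let Assumptions 1 and 2 hold. Partition the indices into blocks of sizes between $k$ and $2k$, where $k\ge3$. For arbitrary functions $m_B$ of $(U,Y_{-B})$, put*
$$\delta_B=m_B+\Big(1-\frac{|B|-2}{\|Y_B-m_B\|^2}\Big)_+(Y_B-m_B).$$
*Then*
$$E\|\delta-\hat\mu\|^2\le\sum_B\big(E\|Y_B-m_B\|^2-E\|Y_B-\tilde\mu_B\|^2\big)+\frac{2n}k+Ck\sqrt n\log^3(n\rho).$$

**Proof.** Let $\psi(z)=|B|z/(|B|+z)$. Given $(\mu,U,Y_{-B})$, the James–Stein oracle inequality (Donoho and Johnstone [7]) bounds the risk of $\delta_B$ by $2+\psi(\|\mu_B-m_B\|^2)$. The function $\psi$ is concave and 1-Lipschitz. Given $Y_{-B}$, the risk is therefore at most
$$2+\psi(\Lambda-|B|)+\|m_B-\tilde\mu_B\|^2 .$$
The middle term is the conditional risk of $\alpha_B\tilde\mu_B+(1-\alpha_B)Y_B$. The expectation of the last term is the excess prediction error. Sum over the blocks and apply Theorem 4. □

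With $k\asymp n^{1/4}$, the remainder is $O(n^{3/4}\log^3(n\rho))$. We turn to regression.

**Corollary 8.** *Let $Y=A\beta+\varepsilon$, where the $n$ rows of $A$ are i.i.d. centered Gaussian vectors of any dimension and covariance. Let $A$, $\beta$ and $\varepsilon$ be independent, and let $\beta$ have any prior with $\sigma^2=EY_1^2<\infty$. Let $q$ be the predictive density of $Y_n$ given $(A,Y_1,\dots,Y_{n-1})$, and let $g$ be the normal density with the same mean and variance. Then*
$$E\mathcal D(q)\le\frac{C\log^3(n\sigma)}{\sqrt n},\qquad E\int|q-g|\le\frac{C\sigma\log^{3/2}(n\sigma)}{n^{1/4}} .$$

**Proof.** We may write $A=U^TA'$, where $A'$ has the law of $A$ and $U$ is an independent Haar matrix. Given $A'$, apply Theorem 4 to $\mu=A'\beta$ with $\rho^2=1+E(\|\mu\|^2\mid A')$. Since $E\rho^2\le n\sigma^2$, Markov's inequality gives $E\log^3(n\rho)\le C\log^3(n\sigma)$. This proves the first bound.

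The Gaussian logarithmic Sobolev inequality bounds the Kullback–Leibler divergence of $q$ from $g$ by $\Lambda\mathcal D(q)/2$, and $E\Lambda\le\sigma^2$. The second bound follows from the Pinsker and Cauchy–Schwarz inequalities. □

Finally, the powers of $n$ and $k$ in Theorem 4 are correct.

**Theorem 9.** *Let Assumption 1 hold. For all sufficiently large $n$ and all $1\le k\le n/2$, there is a prior supported on $\|\mu\|\le3\sqrt n$ such that, for $|B|=k$,*
$$E\min_{0\le a\le1}\|\hat\mu_B-a\tilde\mu_B-(1-a)Y_B\|^2\ge c\min\Big(k,\frac{k^2}{\sqrt n}\Big).$$

The proof is in the Appendix. Taking $k=1$ shows that $\sqrt n$ cannot be lowered in (2) or in Theorem 5. By the projection property, it cannot be lowered in Theorem 6(i) either. For general $k$, Theorems 4 and 9 locate a threshold. When $\rho$ is polynomial in $n$, the error per coordinate vanishes uniformly over priors for block sizes up to $\sqrt n$, apart from logarithms, and not beyond.

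## 4. Sequential estimation

Now the coordinates are observed in order. In this section only, put
$$\hat\mu_i=E(\mu_i\mid Y_1,\dots,Y_i),\qquad \tilde\mu_i=E(\mu_i\mid Y_1,\dots,Y_{i-1}),$$
and $\alpha_i=1/(1+\operatorname{Var}(\mu_i\mid Y_1,\dots,Y_{i-1}))$. Define $\xi_i$ by (1). The influence terms now telescope, so the error is much smaller.

**Theorem 10.** *Under Assumptions 1 and 3, $\sum_{i=1}^nE\xi_i^2\le CR^2\log^2(nR)$.*

**Proof.** Let $e_i=E\operatorname{Var}(\mu_1\mid Y_1,\dots,Y_i)$. This sequence is nonincreasing and lies in $[0,1]$. By (5), the indices $i\le CL$ contribute at most $CL$ to the sum.

For a larger $i$, condition on the span of $u_1,\dots,u_i$. These vectors form a Haar basis of their span, so Lemma 2 applies in dimension $i$, with $B=\{i-1,i\}$ and $r=Rn^{3/2}$. Then average over the span. The basis vectors are exchangeable and martingale increments are orthogonal, so the averaged influences are
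$$S_1=(i-1)(e_{i-1}-e_i),\qquad S_2=(i-2)(e_{i-2}-e_i).$$
The variable $\|V-V^*\|$ is sub-Gaussian with scale $CR$, and $\Lambda\ge1$. Hence (7) gives $T_2\le CR^2LS_2+C/r$. By (5) and Lemma 2,
$$E\xi_i^2\le CR^2L^2(e_{i-2}-e_i)+CL/r .$$
Summing over $i$ proves the theorem. □

## 5. Stationary time series

For a stationary signal no randomization is needed. Let $\mu(t)$, $t\in\mathbb Z$, be observed at times $1,\dots,n$ in independent standard normal noise. Use the real Fourier basis
$$u_i(t)=\sqrt{2/n}\,\cos(\omega_it+\psi_i),\qquad \omega_i\in\tfrac{2\pi}n\mathbb Z\cap(0,\pi),\quad\psi_i\in\{0,\pi/2\},$$
completed by the one or two vectors at frequencies $0$ and $\pi$. We return to the retrospective notation. Peligrad and Wu [14] study the marginal normality of Fourier coefficients. The following result concerns each coefficient given all the others.

**Theorem 11.** *Let $\mu(t)$ be a fixed stationary ergodic process with finite variance. With the nonrandom weights $a_i=1/E(Y_i-\tilde\mu_i)^2$,*
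$$\sum_{i=1}^nE\big(\hat\mu_i-a_i\tilde\mu_i-(1-a_i)Y_i\big)^2=o(n).$$

**Proof.** As in Section 1.3, $-a_i(Y_i-\tilde\mu_i)$ is the best approximation to $s_i$ of the form $c(Y_{-i})+bY_i$ with constant $b$. It suffices to exhibit good approximations of this form.

Fix $\epsilon>0$. By martingale convergence, there are an integer $m$ and a smooth compactly supported function $\phi$ such that $\phi(Y(-m),\dots,Y(m))$ approximates $-E(\varepsilon(0)\mid Y(t),t\in\mathbb Z)$ with mean squared error at most $\epsilon$. Let
$$F_t(Y)=\phi(Y(t-m),\dots,Y(t+m))\qquad(m<t\le n-m),$$
and let $F_t=0$ for the other $t$. Conditioning on the observed data gives $E\|s-F(Y)\|^2\le\epsilon n+2m$.

Put $f_i(z)=\langle u_i,F(Y+(z-Y_i)u_i)\rangle$. Then $f_i(0)$ is a function of $Y_{-i}$, and
$$|f_i'|\le C_\phi,\qquad |f_i''|\le C_\phi/\sqrt n,$$
where $C_\phi$ depends only on $\phi$. For $0<\omega_i<\pi$,
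$$u_i(t)u_i(t+l)=n^{-1}\{\cos(l\omega_i)+\cos(2\omega_it+l\omega_i+2\psi_i)\}.$$
It follows that $f_i'(Y_i)=b_i+e_i+e_i'$, where $b_i=\sum_{|l|\le m}\cos(l\omega_i)\,E\partial_l\phi$ is nonrandom. The term $e_i$ comes from replacing time averages of $\partial_l\phi$ by their means, so $\max_i|e_i|\to0$ almost surely by the ergodic theorem. The term $e_i'$ comes from the second cosine, and $\sum_ie_i'^2\le C_\phi$ by Parseval's identity.

The remainder $r_i=f_i(Y_i)-f_i(0)-b_iY_i$ therefore satisfies
$$|r_i|\le C_\phi|Y_i|,\qquad |r_i|\le|Y_i|\big(|e_i|+|e_i'|+C_\phi|Y_i|/\sqrt n\big). \tag{9}$$

Consider the measure on $[0,\pi]$ that puts mass $Y_i^2/n$ at $\omega_i$. Its cosine moments are the circular sample moments $n^{-1}\sum_tY(t)Y(t+l)$. So it converges weakly, almost surely, to a nonrandom finite measure.

Fix $\zeta>0$. Cover $0$, $\pi$ and the finitely many atoms of the limit with mass at least $\zeta$ by a finite union $O$ of open intervals of total length at most $\epsilon$. By compactness, almost surely $\max_{\omega_i\notin O}Y_i^2\le\zeta n$ for all large $n$. Now (9) and the uniform integrability of $\|Y\|^2/n$ give
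$$\limsup_n\frac1n\sum_{\omega_i\notin O}Er_i^2\le C_\phi\,\zeta\,(1+EY(0)^2).$$

Approximate $s_i$ by $f_i(0)+b_iY_i$ when $\omega_i\notin O$. For the remaining indices, of which there are at most $\epsilon n+O(1)$, approximate it by zero, at a cost of at most one each. Letting $\zeta\to0$ and then $\epsilon\to0$ completes the proof. □

## Appendix: Proofs of Lemma 3 and Theorem 9

**Proof of Lemma 3.** We differentiate a concave functional of $q$ along the heat flow in $x$, in the spirit of the relation between information and mean squared error [9]. The functional is chosen so that all terms involving its centering have a favorable sign.

*Step 1: a power of $q$.* Let $\gamma=1/(kL)\le1/4$. For $0\le\kappa\le2\gamma$,
$$q(v\mid x)^{1-\kappa}\le Cq(v\mid x)+e(v),\qquad\text{where }\int(r+\|v\|)^4e(v)\,dv\le1. \tag{10}$$
Indeed, $q^{-\kappa}\le\exp(40)$ wherever $q\ge r^{-20k}$. Elsewhere $q^{1-\kappa}\le q^{1/2}\le r^{-10k}$. For $\|v\|>r$ we also have $q^{1/2}\le\exp(-\|v\|^2/16)$, because the mixture means lie in the ball of radius $\rho\le r/2$. So we may take $e(v)=r^{-10k}$ for $\|v\|\le r$, and $e(v)=\exp(-\|v\|^2/16)$ otherwise. The integral bound holds because $r\ge n\ge k$ and $n$ is large.

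For $\beta\in\{0,1\}$ define
$$G_a(x)=\int(1+\beta\|v-a\|^2)\,q(v\mid x)^{1-\gamma}dv,\qquad G(x)=\min_aG_a(x).$$
A minimizer $a(x)$ is the mean of the density proportional to $q^{1-\gamma}$. Put
$$h(x,v)=\frac{(1+\beta\|v-a(x)\|^2)\,q(v\mid x)^{-\gamma}}{G(x)},$$
so that $\int hq\,dv=1$. Since $q\le1$, inequality (10) gives
$$1\le G\le C(1+\beta\Lambda)\le Cr^2,\qquad \|a(x)\|\le Cr,\qquad Eh^2\le Cr^4. \tag{11}$$

*Step 2: differentiation.* Let $M$ be the marginal density of $x$, and let $Q=\|\varepsilon_{-B}\|^2-(n-k)$. Differentiating the normal density gives
$$D:=\frac{\Delta_xp}{p}=E(Q\mid Y),\qquad \bar D:=\frac{\Delta M}M=E(Q\mid x).$$
Define the operator $\mathcal L=\Delta_x+2\nabla\log M\cdot\nabla_x$, so that $M\mathcal Lf=\Delta(Mf)-f\Delta M$. Then $\mathcal Lq=q(D-\bar D)$, and
$$\mathcal L(q^{1-\gamma})=(1-\gamma)\,q^{1-\gamma}\big(D-\bar D-\gamma\|\eta\|^2\big).$$

The prior has bounded support. Hence the first two $x$-derivatives of $\log q$ are bounded, and $q$ has Gaussian tails uniformly in $x$. So $\log G$ is smooth with bounded first and second derivatives. Integration by parts yields $E\mathcal L\log G=-E(\bar D\log G)$.

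Fix $x_0$. The function $G_{a(x_0)}-G$ is nonnegative and vanishes at $x_0$, so $\mathcal LG\le\mathcal LG_{a(x_0)}$ at $x_0$. Also $\mathcal L\log G\le\mathcal LG/G$. Therefore
$$\mathcal L\log G\le(1-\gamma)\int hq\,\big(D-\bar D-\gamma\|\eta\|^2\big)\,dv .$$
Take expectations and use $E\bar D=0$ to obtain
$$\gamma(1-\gamma)\,E(h\|\eta\|^2)\le E(Q\log G)+(1-\gamma)E(hQ). \tag{12}$$

*Step 3: the size of the right side.* By (11), $E(Q\log G)\le CL\,E|Q|\le CL\sqrt n$. Since $Eh=1$, the entropy inequality and Jensen's inequality give
$$\frac{E(hQ)}{\sqrt n}\le E(h\log h)+\log Ee^{Q/\sqrt n}\le\log Eh^2+C\le CL .$$
Thus (12) implies $E(h\|\eta\|^2)\le CkL^2\sqrt n$ for both values of $\beta$.

Write $h_0,h_1$ for the two weights, and take $G$ and $a$ with $\beta=1$. By (11), $h_0\ge c$ and $h_1\ge c\|v-a\|^2/\Lambda$. Consequently,
$$\frac1\Lambda\int\|v-v^*\|^2q(v^*\mid x)\,dv^*\le\frac{2\|v-a\|^2+2G}\Lambda\le C(h_0+h_1).$$
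Multiplying by $\|\eta\|^2$ and taking expectations proves the lemma. □

**Proof of Theorem 9.** We use a random code at the capacity of the Gaussian channel. Its decoding transition has width of order $\sqrt n$; see Polyanskiy, Poor and Verdú [15].

Let $N=n-k$ and $K=1+\lceil2^{N/2}\rceil$. Draw $K$ independent $N(0,I_n)$ points, and let the prior be uniform on them. Denote the coordinates of the $j$th point outside and inside $B$ by $z_j$ and $\zeta_j$. By symmetry, suppose that $\mu$ is the first point.

Given $x$, the posterior weights $w_j$ are proportional to $e^{I_j}$, where
$$I_j=\|x\|^2/4-\|x-z_j\|^2/2 .$$
The log odds of the true point are $\ell=I_1-\log\sum_{j\ge2}e^{I_j}$.

*Step 1: the odds are often slightly unfavorable.* Condition on $x$ with $|\|x\|^2-2N|\le\sqrt N$, an event of probability at least $c$. The $z_j$ are then independent, and $z_1\sim N(x/2,I_N/2)$. Hence $I_1$ is distributed as
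$$\|x\|^2/8-\|x\|g/\sqrt8-g^2/4-\chi^2_{N-1}/4,$$
with $g$ an independent standard normal variable. Restrict to $|g|\le1$ and apply Stirling's formula to the chi-square density. This shows that $I_1$ has density at least $c/\sqrt N$ on $[-2\sqrt N,2\sqrt N]$.

For $j\ge2$, a change of measure gives
$$P(I_j\in S\mid x)=2^{-N/2}E(e^{-I_1};I_1\in S\mid x).$$
So $\sum_{j\ge2}e^{I_j}$ has conditional mean at most $2$. Taking $S=[-\sqrt N,1-\sqrt N]$ shows that some $j\ge2$ has $I_j\ge-\sqrt N$, with probability tending to one. Thus $|\log\sum_{j\ge2}e^{I_j}|\le\sqrt N$ with conditional probability at least $1/2$, independently of $I_1$. It follows that
$$P\big(-\tfrac k2\log2\le\ell\le0\big)\ge c\min(1,k/\sqrt n). \tag{13}$$

*Step 2: the block reveals the true point.* Condition on weights for which the event in (13) holds. The $\zeta_j$ and $e=\varepsilon_B$ remain independent standard normal vectors, and $V=\zeta_1+e$. Consider the event
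$$k/2\le\|e\|^2\le k,\qquad \langle\zeta_1,e\rangle\le0,\qquad 2k+40\le\|V\|^2\le3k+40 .$$
Its probability is positive for each $k$, and has a positive limit by the central limit theorem. So it is at least $c$. Condition on $(\zeta_1,e)$ in this event, and note that $\|\zeta_1\|^2\ge k$.

Let $\varphi$ and $\varphi_2$ be the $N(0,I_k)$ and $N(0,2I_k)$ densities. Then
$$\|\hat\mu_B-\zeta_1\|\le\sum_{j\ge2}\frac{w_j\,\varphi(V-\zeta_j)}{w_1\,\varphi(e)}\,\|\zeta_j-\zeta_1\| .$$
The conditional mean of the right side is at most
$$e^{-\ell}\,\frac{\varphi_2(V)}{\varphi(e)}\cdot3\sqrt{k+40}\le3\exp(-10)\sqrt{k+40}\le\sqrt k/32 .$$
Hence $\|\hat\mu_B-\zeta_1\|\le\sqrt k/8$ with conditional probability at least $3/4$.

*Step 3: no linear update finds it.* We have $\tilde\mu_B-\zeta_1=\Gamma-(1-w_1)\zeta_1$, where $\Gamma=\sum_{j\ge2}w_j\zeta_j$ is centered Gaussian and $w_1\le1/2$. Put $d=e/\|e\|-\zeta_1/\|\zeta_1\|$. With conditional probability at least $1/2$ we have $\langle d,\Gamma\rangle\ge0$. In that case, for all $a\in[0,1]$,
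$$\langle d,\ a\tilde\mu_B+(1-a)V-\zeta_1\rangle\ge a\|\zeta_1\|/2+(1-a)\|e\|\ge\sqrt k/2 .$$
Since $\|d\|\le2$, every such update is at distance at least $\sqrt k/4$ from $\zeta_1$.

Combining the three steps,
$$P\Big(\min_{0\le a\le1}\|\hat\mu_B-a\tilde\mu_B-(1-a)Y_B\|\ge\sqrt k/8\Big)\ge c\min(1,k/\sqrt n).$$
This probability includes the choice of the $K$ points. The probability that one of them has norm above $3\sqrt n$ is at most $K\exp(-2n)=o(n^{-1/2})$. So some fixed choice of points inside that ball satisfies the last display with $c/2$ in place of $c$. □

## References

[1] Barbier, J. (2021). Overlap matrix concentration in optimal Bayesian inference. *Inf. Inference* **10** 597–623.

[2] Batson, J. and Royer, L. (2019). Noise2Self: Blind denoising by self-supervision. In *Proceedings of the 36th International Conference on Machine Learning*.

[3] Bellec, P.C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49** 1864–1903.

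[4] Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Stat.* **42** 855–903.

[5] Desvillettes, L. and Villani, C. (2000). On the spatially homogeneous Landau equation for hard potentials. Part II: H-theorem and applications. *Comm. Partial Differential Equations* **25** 261–298.

[6] Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12** 793–815.

[7] Donoho, D.L. and Johnstone, I.M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.* **90** 1200–1224.

[8] Greenshtein, E., Mantzura, A. and Ritov, Y. (2019). Nonparametric empirical Bayes improvement of shrinkage estimators with applications to time series. *Bernoulli* **25** 3459–3478.

[9] Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51** 1261–1282.

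[10] Laine, S., Karras, T., Lehtinen, J. and Aila, T. (2019). High-quality self-supervised deep image denoising. In *Advances in Neural Information Processing Systems* **32**.

[11] Ma, J. and Ping, L. (2017). Orthogonal AMP. *IEEE Access* **5** 2020–2033.

[12] Masreliez, C.J. (1975). Approximate non-Gaussian filtering with linear state and observation relations. *IEEE Trans. Automat. Control* **20** 107–110.

[13] Opper, M. and Winther, O. (2001). Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling. *Phys. Rev. E* **64** 056131.

[14] Peligrad, M. and Wu, W.B. (2010). Central limit theorem for Fourier transforms of stationary processes. *Ann. Probab.* **38** 2009–2022.

[15] Polyanskiy, Y., Poor, H.V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* **56** 2307–2359.

[16] Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. In *Proceedings of the IEEE International Symposium on Information Theory*.

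[17] Reeves, G. and Pfister, H.D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory* **65** 2252–2283.

[18] Sudakov, V.N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.* **19** 1578–1582.
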